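# Safe Nonlinear Leveling Bandits with Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *leveling* bandit, the learner chooses doses to hold an outcome near a target and inside a safe range. Existing guarantees cover one outcome, stochastic noise, and a linear or kernel response. We study $m$ outcomes driven by $m$ drugs through an unknown nonlinear response, and prove that bandit feedback then permits full-information rates. Apart from continuity and boundedness, we need only that distant doses have sufficiently different effects. For a model class $\mathcal F$, a policy class $\Pi$ and adversarial disturbances, the regret is $O(\log(|\mathcal F||\Pi|))$ for the squared loss and $O(\sqrt{T\log(|\mathcal F||\Pi|)})$ for convex Lipschitz losses, in every dimension. The acquisition strategy uses the Borsuk–Ulam theorem in place of optimism. For bi-Lipschitz responses with stochastic noise, it also explores from a single seed dose without any safety violation, at an additive cost that involves no eluder dimension over doses. The equality of dimensions is essential: one more outcome raises the squared-loss regret for classes of size $N$ from $O(\log N)$ to $\Omega(\min\{T,\sqrt{NT}\})$.

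## 1 Introduction

A multi-armed bandit (MAB) learner sees only the result of its own action, and it usually pays heavily for this. With full information and squared loss, the regret against $N$ experts is $O(\log N)$ (Cesa-Bianchi and Lugosi, 2006). With bandit feedback, $N$ actions cost $\sqrt{NT}$ (Auer et al., 2002), and even one unknown quadratic costs $\sqrt T$ (Shamir, 2013). A model of the response helps only in part. Optimistic algorithms pay for its eluder dimension (Russo and Van Roy, 2013), which can be exponential for very simple networks (Dong et al., 2021). Reductions to regression pay for the number of actions (Foster and Rakhlin, 2020). Errors in a $d$-dimensional linear model are amplified by $\sqrt d$ (Lattimore et al., 2020).

Safe exploration adds further costs. Sui et al. (2015) and Turchetta et al. (2019) grow a safe set using confidence intervals, and their bounds depend on the information gain over the whole action space. Hu et al. (2025) avoid the eluder dimension, but constrain the expected cost of a randomized policy rather than each action.

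Demirel, Ozdemir and Tekin (2021) introduced leveling bandits, motivated by insulin dosing, and argued that hitting a target calls for its own acquisition strategy. For one outcome and a $d$-dimensional linear response, they give a regret bound of $\tilde O(d^{3/2}\sqrt T)$. Demirel, Celik and Tekin (2022) treat kernel responses, and bound the regret under safety for a single context. Both bounds have the same form as those for reward maximization. They leave open whether leveling is a fundamentally easier task.

Adaptive control gives some evidence that it is. Linear systems with stochastic noise can be regulated with logarithmic regret (Lai, 1986). Vignola et al. (2026) obtain polylogarithmic regret whenever the range of the input matrix is known, and Li (2026) studies nonlinear stochastic systems. Under adversarial disturbances, Foster and Simchowitz (2020) obtain polylogarithmic regret for known linear systems, and Simchowitz (2020) obtains $\sqrt T$ for unknown ones. Cassel et al. (2022) obtain $\sqrt T$ for convex losses seen through an unknown linear map with i.i.d. noise. These works treat dynamics, and the last three allow control costs. We treat neither, but allow an unknown nonlinear response together with adversarial disturbances.

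> **Key Contributions**
>
> - With as many drugs as outcomes, leveling attains full-information rates under adversarial disturbances (Theorem 1). No smoothness, monotonicity or knowledge of the direction of the drug effects is needed. Model error is not amplified by the dimension.
> - Starting from one seed dose, the learner can be safe in every round with regret $O(\sqrt{T\log|\mathcal F|})$ plus an additive term. That term is governed by how the correct doses vary with the context (Theorem 2).
> - With one more outcome than drugs, leveling is as hard as an unstructured bandit (Theorem 3).

Several of our tools are known. Playing the root of a mixture follows defensive forecasting (Vovk et al., 2005). The weight update is Prod (Cesa-Bianchi et al., 2007). Randomizing to cancel a disturbance is action centering (Greenewald et al., 2017). Refuting an aggregate hypothesis by a small certificate goes back to exact learning (Hegedüs, 1995). Our confidence sets follow Abbasi-Yadkori et al. (2012). The new step is that a mixture without a root always has a two-point certificate, and that testing this certificate pays for its own regret.

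## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B(c,r)$ for a closed ball, and $[T]=\{1,\dots,T\}$. Doses lie in $\mathbb R^{d_a}$ and outcomes in $\mathbb R^m$. We translate the outcomes so that the target is $0$. The safe range is a box $\mathcal C=\prod_i[C_{1,i},C_{2,i}]$, although only its convexity is used. All selections are taken to be measurable.

**Observations.** In round $t$, the environment picks a context $z_t\in\mathcal Z$, which may depend on the past. The learner sees $z_t$ and a seed dose $c_t=c(z_t)$, where $c$ is a known map. It plays $a_t$ and observes $o_t=o_t(a_t)$, where
$$o_t(a)=f_*(z_t,a)+w_t+\chi_t(a).$$
The response $f_*$ belongs to a known class $\mathcal F$ of maps that are continuous in the dose. The vector $w_t$ is a disturbance, and $\chi_t$ is a model error with $\sup_a\|\chi_t(a)\|\le\zeta$.

**Safety and Regret.** We consider two settings. In the *adversarial setting*, $w_t$ and $\chi_t$ are arbitrary and are fixed together with $z_t$, before the learner randomizes. The seed set $\mathcal A_t=\mathbb B(c_t,r)$ is known to be safe, and the learner must stay in it. Given a convex loss $\ell$ and a class $\Pi$ of dose calculators, the regret against $\pi\in\Pi$ is
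$$R_T(\pi)=\sum_{t=1}^T\Big(\ell(o_t(a_t))-\ell(o_t(\pi(z_t)))\Big).$$

**Assumption 1.** There are $0<\rho\le D$ such that, for all $t$, $f\in\mathcal F$, $\pi\in\Pi$ and $a\in\mathcal A_t$, we have $\pi(z_t)\in\mathcal A_t$ and
$$\|o_t(a)\|\le D,\qquad \|f(z_t,a)-f(z_t,\pi(z_t))\|\le D,\qquad \|f(z_t,c_t)-f(z_t,\pi(z_t))\|\le\rho .$$

**Assumption 2.** If $a,b\in\mathcal A_t$ and $\|a-b\|\ge r$, then $\|f_*(z_t,a)-f_*(z_t,b)\|\ge2\rho$.

Thus a large change of dose moves the outcome at least twice as far as a calculator's correction to the seed does. At smaller scales the response may have folds, plateaus and spikes.

In the *stochastic setting*, $\chi_t=0$ and $\mathbb E\,e^{\langle x,w_t\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x$, conditionally on the past, $z_t$ and $a_t$. Doses lie in a set $\mathcal A$, and no safe set is supplied beyond the seed. As in Demirel et al. (2021), the task is to
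$$\text{minimize }R_T=\sum_{t=1}^T\|f_*(z_t,a_t)\|\quad\text{subject to }f_*(z_t,a_t)\in\mathcal C\ \text{ for all }t.\tag{1}$$

**Assumption 3.** There are $0<\mu\le L$ such that, for all $f\in\mathcal F$, $z\in\mathcal Z$ and $a,b\in\mathcal A$, we have $\|f(z,a)\|\le D$ and
$$\mu\|a-b\|\le\|f(z,a)-f(z,b)\|\le L\|a-b\|.$$
We write $\kappa=L/\mu$.

**Assumption 4.** There is $\Delta>0$ such that $\mathcal C$ contains $\mathbb B(0,\Delta)$ and every $\mathbb B(f_*(z,c(z)),\Delta)$. For all $f\in\mathcal F$, $z\in\mathcal Z$ and $s\in[0,1]$, the equation $f(z,a)=(1-s)f(z,c(z))$ has a solution with $\mathbb B(a,\Delta/L)\subseteq\mathcal A$.

Some margin is necessary. If $m=1$, the seed is $0$ and the response is $C_{2,1}\pm a$ with unknown sign, then no dose other than the seed can be tried safely.

**Key Challenges.** A natural strategy is to average the plausible models and play the dose at which the average hits the target. However, an average of invertible maps need not have a root. For example, two opposite quarter-turns of the plane average to zero. Optimism avoids this problem but pays for the eluder dimension. Adding one of $2^m$ disjoint bumps of constant height to the identity already gives a well-conditioned class with eluder dimension at least $2^m-1$. In the adversarial setting there is a further difficulty: the learner cannot separate $w_t$ from the response, so it cannot evaluate the loss of a calculator.

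## 3 LE-BU and SALE-BU Algorithms

**Acquisition Strategy.** We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003, Theorem 2.1.1): no continuous odd map $S^{m-1}\to\mathbb R^m\setminus\{0\}$ is homotopic to a constant within $\mathbb R^m\setminus\{0\}$. The next lemma adapts the homotopy in the classical proof of invariance of domain.

**Lemma 1.** *Let $g$ be a continuous map from $\mathbb B(c,r)\subset\mathbb R^m$ to $\mathbb R^m$. Then $g$ has a root, or there is a **witness**: a pair $a^+,a^-\in\mathbb B(c,r)$ with*
$$\|a^+-a^-\|\ge r,\qquad\|g(a^+)-g(a^-)\|\le\|g(c)\|.$$

*Proof.* Take $c=0$ and suppose that neither exists. On the sphere $\|x\|=r$, concatenate the homotopies
$$g(sx),\qquad g(x)-s\,g(0),\qquad g(x)-g(-sx),\qquad s\in[0,1].$$
The first never vanishes because $g$ has no root. The second has norm at least $\|g(x)-g(0)\|-\|g(0)\|$, which is positive because $(x,0)$ is not a witness. The third never vanishes because $(x,-sx)$ is not a witness. Together they join the constant $g(0)$ to the odd map $g(x)-g(-x)$, a contradiction. ∎

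The learner applies Lemma 1 to its prediction. A root is a dose predicted to be on target. A witness is a pair of distant doses predicted to act alike, which the true response does not allow.

Algorithm 1, LE-BU (Leveling via Borsuk–Ulam), is for the adversarial setting with finite $\mathcal F$ and $\Pi$. Given a pair $a^\pm$, we write $\operatorname{dif}(u)=u(a^+)-u(a^-)$.

> **Algorithm 1: LE-BU.** Input: $\eta>0$. Set $\lambda=1/(12D^2)$, and let $p_1$ be uniform on $\mathcal F\times\Pi$. In round $t$:
>
> 1. For $i=(f,\pi)$, set $u^i_t(a)=f(z_t,a)-f(z_t,\pi(z_t))$. Let $\hat u_t=\sum_ip_t(i)u_t^i$.
> 2. If $\hat u_t$ has a root in $\mathcal A_t$, play it. Take $g_t\in\partial\ell(o_t)$ and set $X_t(i)=\eta\langle g_t,u_t^i(a_t)\rangle$.
> 3. Otherwise, take a witness $a^\pm$ for $\hat u_t$, draw a fair sign $s_t$, and play $a^{s_t}$. Set $X_t(i)=\lambda s_t\langle o_t,\operatorname{dif}(u^i_t)-\operatorname{dif}(\hat u_t)\rangle$.
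> 4. Set $p_{t+1}(i)=p_t(i)(1+X_t(i))$.

**Safety Mechanism.** In the stochastic setting, we move the outcome along the segment from its seed value to the target. Set
$$r=\frac{\Delta}{2L},\qquad\epsilon=\frac{r}{4\kappa},\qquad J=\Big\lceil\frac{8\kappa D}{\Delta}\Big\rceil,\qquad\text{so that}\quad L\epsilon+\frac DJ\le\frac{\mu r}2.\tag{2}$$
For $0\le j\le J$, the *waypoint* $\pi_f^j(z)$ is the unique dose with
$$f(z,\pi_f^j(z))=(1-j/J)f(z,c(z)).$$

Let $\mathcal F'\subseteq\mathcal F$ be a set of $N$ models such that every $f\in\mathcal F$ is uniformly within $D/\sqrt T$ of one of them. For finite classes we may take $\mathcal F'=\mathcal F$. Put $\nu=\max\{\sigma,D\}$ and $\beta=26\nu^2\log(3N/\delta)$. The prediction $\hat f_t$ is the average of $f(z_t,\cdot)$ over $f\in\mathcal F'$, with weights proportional to
$$\exp\Big(-\frac1{4\nu^2}\sum_{s<t}\|o_s-f(z_s,a_s)\|^2\Big).$$
We write $e_t(f,a)=\|f(z_t,a)-\hat f_t(a)\|$.

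> **Algorithm 2: SALE-BU (Safe LE-BU).** In round $t$:
>
> 1. Form $\mathcal F_t=\{f\in\mathcal F:\sum_{s<t}e_s(f,a_s)^2\le\beta\}$. If it is empty, play $c_t$ and end the round.
> 2. Let $j_t$ be the least $j\in[J-1]$ such that $\|\pi_f^j(z_t)-\pi_{f'}^j(z_t)\|>\epsilon$ for some $f,f'\in\mathcal F_t$. If there is none, set $j_t=J$.
> 3. Set $b_t=\pi_f^{j_t-1}(z_t)$ for any $f\in\mathcal F_t$. On $\mathbb B(b_t,r)$, define $G_t(a)=\hat f_t(a)-(1-j_t/J)\hat f_t(c_t)$.
> 4. If $G_t$ has a root $a_t^\circ$ and $j_t=J$, play $a_t^\circ$.
> 5. If $G_t$ has a root $a_t^\circ$ and $j_t<J$, play $a_t^\circ$ or $c_t$ with equal probability.
> 6. If $G_t$ has no root, take a witness $a^\pm$ and play a uniformly random entry of $(a^+,a^-,b_t,c_t)$.

## 4 Regret Analyses

### 4.1 Main Events

For LE-BU, let $H=32D^2/\rho^2$, and let $\mathcal W$ be the set of rounds that use a witness. In these rounds $X_t(f_*,\pi)$ does not depend on $\pi$, and we call it $X_t^*$. For SALE-BU, let $\bar e_t(f)^2$ be the mean of $e_t(f,a_t)^2$ over the learner's draw of $a_t$. Define
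$$\begin{aligned}
E&=\Big\{\textstyle\sum_{t\in\mathcal W}\big(X_t^*-(X_t^*)^2\big)\ge|\mathcal W|/H-\log(1/\delta)\Big\},\\
\hat E&=\Big\{\textstyle\sum_{t\le T}e_t(f_*,a_t)^2\le\beta\Big\},\\
\tilde E&=\Big\{\textstyle\sum_{s<t}\bar e_s(f)^2\le9\beta\ \text{ for all }t\le T+1\text{ and }f\in\mathcal F_t\Big\}.
\end{aligned}$$

### 4.2 Main Results

**Theorem 1.** *Let $d_a=m$, let Assumptions 1 and 2 hold, and let $\zeta\le\rho/8$. Put $\Gamma=\log(|\mathcal F||\Pi|/\delta)$. In each case below, with probability at least $1-\delta$, LE-BU satisfies the bound for all $\pi\in\Pi$.*

*(a) If $\ell(o)=\|o\|^2$ and $\eta=1/(HD^2)$, then*
$$R_T(\pi)\le HD^2\,\Gamma+5D\zeta T.$$

*(b) If $\ell$ is convex and $1$-Lipschitz, and $\eta=\min\{\sqrt{\Gamma/T},1/H\}/D$, then*
$$R_T(\pi)\le2D\sqrt{T\Gamma}+HD\,\Gamma+2\zeta T.$$

When $m=1$ and $f_*(z,a)=a$ is known, the problem is prediction with expert advice. There the rates $\log|\Pi|$ and $\sqrt{T\log|\Pi|}$ are optimal (Cesa-Bianchi and Lugosi, 2006, Chapter 3). So for bounded $D/\rho$, not knowing the response only replaces $|\Pi|$ by $|\mathcal F||\Pi|$, up to constants.

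For linear drug effects, the method is efficient and allows more drugs than outcomes. The next result includes the response model of Demirel et al. (2021). The effect of the context may now be arbitrary, since it can be absorbed into $w_t$.

**Corollary 1.** *Let $d_a\ge m$, $q=d_a-m+1$ and $f_*(z,a)=A_*a$, where the $m$ singular values of $A_*$ lie in $[2\rho/r,L]$. Suppose that $z_t\in\mathbb R^{d_z}$, $\|z_t\|\le1$, $\|o_t(a)\|\le D$ on $\mathcal A_t$, $Lr+\rho\le D$ and $\zeta\le\rho/(8\sqrt q)$. Let $\Pi$ consist of all calculators $c(z)+Wz$ with $\|W\|\le r$ and $\|A_*W\|\le\rho$. Then an algorithm using one singular value decomposition and one convex projection per round satisfies the bounds of Theorem 1 with*
$$H=\frac{32qD^2}{\rho^2},\qquad\Gamma=2m+\frac n4\log\Big(1+\frac T{4n}\Big)+\log\frac1\delta,\qquad n=m(d_a+d_z).$$

The proof is in §B. To state the cost of safety, we apply the eluder dimension to the waypoints, viewed as functions of the context alone.

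**Definition 1.** The *waypoint dimension* $d_w$ is the largest $n$ for which there are $j\in[J]$, contexts $z_1,\dots,z_n$ and models $f_i,f_i'\in\mathcal F$ such that, for every $i\in[n]$,
$$\|\pi^j_{f_i}(z_i)-\pi^j_{f_i'}(z_i)\|>\epsilon,\qquad\sum_{l<i}\|\pi^j_{f_i}(z_l)-\pi^j_{f_i'}(z_l)\|^2\le\epsilon^2 .$$

Such contexts are distinct. Hence $d_w\le|\mathcal Z|$, however complicated the response is as a function of the dose.

**Theorem 2.** *Let $d_a=m$, and let Assumptions 3 and 4 hold. With probability at least $1-\delta$, SALE-BU satisfies the safety constraint in (1) in every round, and*
$$R_T\le\sqrt{T\beta}+C\,\frac{\kappa^2D\beta}{\Delta^2}\Big(1+\frac{\kappa^3D\,d_w}{\Delta}\Big),$$
*where $C$ is an absolute constant.*

The leading term is free of $m$, $\kappa$ and $\Delta$. For finite classes, the second term is free of $T$.

### 4.3 Preliminary Results

The next lemma shows that the true model gains weight in every witness round, whatever the disturbance. We allow a random pair for use in §B.

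**Lemma 2.** *Condition on the past and on $z_t,w_t,\chi_t$. Suppose that the pair $a^\pm$ is drawn independently of $s_t$, and that for some $\gamma\ge8\zeta$,*
$$\mathbb E\|\operatorname{dif}(f_*(z_t,\cdot))\|^2\ge4\gamma^2,\qquad\mathbb E\|\operatorname{dif}(\hat u_t)\|^2\le\gamma^2 .$$
*Then $X=X_t^*$ satisfies $\mathbb E\,e^{-X+X^2}\le e^{-\gamma^2/(32D^2)}$.*

*Proof.* Write $y=\operatorname{dif}(f_*(z_t,\cdot))$ and $\hat y=\operatorname{dif}(\hat u_t)$. Let $Y^2=\mathbb E\|y\|^2$ and $V^2=\mathbb E\|y-\hat y\|^2$, so that $Y\ge2\gamma$ and $V\le Y+\gamma$.

Given the pair, the mean of $s_to_t$ is $(y+\operatorname{dif}(\chi_t))/2$, because $w_t$ cancels. Since $2\langle y,y-\hat y\rangle=\|y-\hat y\|^2+\|y\|^2-\|\hat y\|^2$,
$$\frac2\lambda\,\mathbb EX\ge\frac{V^2+Y^2-\gamma^2}2-2\zeta V\ge\frac{V^2}2+(Y+\gamma)\Big(\frac{Y-\gamma}2-2\zeta\Big)\ge\frac{V^2}2+\frac{3\gamma^2}4 .$$
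We also have $|X|\le4\lambda D^2=1/3$ and $\mathbb EX^2\le\lambda^2D^2V^2=\lambda V^2/12$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $e^{-X+X^2}\le1-X+3X^2$. Therefore
$$\mathbb E\,e^{-X+X^2}\le1-\frac{\lambda V^2}4-\frac{3\lambda\gamma^2}8+\frac{\lambda V^2}4=1-\frac{\gamma^2}{32D^2}.\qquad∎$$

**Proposition 1.** *Under the conditions of Theorem 1, $\mathbb P\{E\}\ge1-\delta$.*

*Proof.* In a witness round, Lemma 1 and Assumption 1 give $\|\operatorname{dif}(\hat u_t)\|\le\|\hat u_t(c_t)\|\le\rho$. Assumption 2 gives $\|\operatorname{dif}(f_*(z_t,\cdot))\|\ge2\rho$. So Lemma 2 applies with $\gamma=\rho$. Whether $t\in\mathcal W$ is decided before $s_t$ is drawn, and hence
$$\mathbb E\exp\sum_{t\in\mathcal W}\Big(\frac1H-X_t^*+(X_t^*)^2\Big)\le1.$$
Markov's inequality completes the proof. ∎

**Proposition 2.** *Under the conditions of Theorem 2, $\mathbb P\{\hat E\cap\tilde E\}\ge1-\delta$.*

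The proof uses standard concentration arguments and is given in §A.

### 4.4 Bounding the Regret of LE-BU

Assume that $E$ holds. In every round, $|X_t(i)|\le1/2$ and $\sum_ip_t(i)X_t(i)=0$. In a root round, the second fact is exactly the equation $\hat u_t(a_t)=0$. So each $p_t$ is a probability vector. From $p_{T+1}(i)\le1$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$\sum_{t=1}^T\big(X_t(i)-X_t(i)^2\big)\le\log(|\mathcal F||\Pi|)\qquad\text{for all }i.\tag{3}$$

Fix $\pi$ and let $i=(f_*,\pi)$. Write $X_t=X_t(i)$ and $u_t=u_t^i(a_t)$, and let $r_t$ be the regret in round $t$. By (3) and $E$,
$$\sum_{t\notin\mathcal W}(X_t-X_t^2)+\frac{|\mathcal W|}H\le\Gamma.\tag{4}$$
The observation model gives
$$\|(o_t-u_t)-o_t(\pi(z_t))\|\le2\zeta.\tag{5}$$

**Squared Loss.** For $t\notin\mathcal W$, we have $X_t=2\eta\langle o_t,u_t\rangle$ and $X_t^2\le4\eta^2D^2\|u_t\|^2\le\eta\|u_t\|^2$. By (5),
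$$\frac{X_t-X_t^2}\eta\ge\|o_t\|^2-\|o_t-u_t\|^2\ge r_t-4D\zeta-4\zeta^2\ge r_t-5D\zeta .$$
For $t\in\mathcal W$, we have $r_t\le D^2=1/(H\eta)$. Summing and using (4) gives $R_T(\pi)\le\Gamma/\eta+5D\zeta T$, which is (a).

**Lipschitz Loss.** For $t\notin\mathcal W$, convexity and (5) give
$$r_t\le\langle g_t,u_t\rangle+2\zeta\le\frac{X_t-X_t^2}\eta+\eta D^2+2\zeta .$$
For $t\in\mathcal W$, we have $r_t\le D+2\zeta\le1/(H\eta)+2\zeta$. By (4), $R_T(\pi)\le\Gamma/\eta+\eta D^2T+2\zeta T$. Substituting $\eta$ gives (b). This proves Theorem 1. ∎

### 4.5 Bounding the Regret of SALE-BU

Assume that $\hat E\cap\tilde E$ holds. Then $f_*\in\mathcal F_t$ for all $t\le T+1$.

**Safety.** All models share the waypoint $\pi_f^0=c$. So the choice of $j_t$ gives
$$\|b_t-\pi_{f_*}^{j_t-1}(z_t)\|\le\epsilon.\tag{6}$$
Every dose in $\mathbb B(b_t,r)$ is therefore within $r+\epsilon\le\Delta/L$ of a true waypoint. Its mean outcome is within $\Delta$ of the segment from $f_*(z_t,c_t)$ to $0$, and lies in $\mathcal C$ by Assumption 4 and convexity. The only other dose played is $c_t$, which is safe.

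For the regret, we split the rounds according to the step of Algorithm 2 that they use.

**Bounding Term 1 (Step 4).** Here $\hat f_t(a_t)=0$, so the regret of the round equals $e_t(f_*,a_t)$. By $\hat E$ and Cauchy–Schwarz, these rounds contribute at most $\sqrt{T\beta}$.

**Bounding Term 2 (Step 5).** Fix $j<J$, and let $\tau_j$ be the set of rounds that use Step 5 with $j_t=j$. For $s\in\tau_j$ and any $f\in\mathcal F$, the equation $G_s(a_s^\circ)=0$ gives
$$\mu\|a_s^\circ-\pi_f^j(z_s)\|\le\|f(z_s,a_s^\circ)-(1-j/J)f(z_s,c_s)\|\le e_s(f,a_s^\circ)+e_s(f,c_s)\le2\bar e_s(f).$$
By $\tilde E$, all $f,f'\in\mathcal F_t$ therefore satisfy
$$\sum_{s\in\tau_j,\,s<t}\|\pi_f^j(z_s)-\pi_{f'}^j(z_s)\|^2\le\frac8{\mu^2}\sum_{s<t}\big(\bar e_s(f)^2+\bar e_s(f')^2\big)\le\frac{144\beta}{\mu^2}.\tag{7}$$

We now use the counting argument of Russo and Van Roy (2013). Start with $Q=\lfloor144\beta/(\mu\epsilon)^2\rfloor+1$ empty lists, and process $\tau_j$ in order. At $t\in\tau_j$, Step 2 supplies $f,f'\in\mathcal F_t$ whose $j$th waypoints at $z_t$ are more than $\epsilon$ apart. By (7), their squared distances sum to at most $\epsilon^2$ on some list. Append $z_t$ to that list.

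Every list satisfies Definition 1, so $|\tau_j|\le Qd_w$. Since $\mathcal A$ contains a ball of radius $2r$, Assumption 3 gives $\mu\epsilon\le D\le\sqrt\beta$. As $\mu\epsilon=\Delta/(8\kappa^2)$, the total number of Step 5 rounds is at most
$$(J-1)Qd_w\le\frac{8\kappa D}\Delta\cdot\frac{145\cdot64\,\kappa^4\beta}{\Delta^2}\,d_w .$$

**Bounding Term 3 (Step 6).** Write $e(a)=e_t(f_*,a)$. By (6) and (2),
$$\|G_t(b_t)\|\le e(b_t)+e(c_t)+L\epsilon+D/J\le e(b_t)+e(c_t)+\mu r/2 .$$
By Assumption 3 and the definition of a witness,
$$\mu r\le\|f_*(z_t,a^+)-f_*(z_t,a^-)\|\le e(a^+)+e(a^-)+\|G_t(b_t)\|.$$
The four errors thus sum to at least $\mu r/2$, so $\bar e_t(f_*)\ge\mu r/8=\Delta/(16\kappa)$. By $\tilde E$, there are at most $2304\,\kappa^2\beta/\Delta^2$ such rounds.

Each round in Terms 2 and 3 costs at most $D$. Adding the three terms proves Theorem 2. ∎

## 5 Lower Bounds

### 5.1 One More Outcome

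Assumption 2 forces $m\ge d_a$, since otherwise the Borsuk–Ulam theorem gives two antipodal doses with the same effect. Theorem 1 covers $m=d_a$. The next theorem covers $m>d_a$.

**Theorem 3.** *Let $m>d_a$, $8\le N\le2^{d_a}$ and $T\ge1$. There is a problem with one context, $|\mathcal F|=|\Pi|=N$, $\zeta=0$ and i.i.d. disturbances that satisfies Assumptions 1 and 2 with $r=4/5$, $\rho=2/5$ and $D=2$. Its responses are bi-Lipschitz with absolute constants. For every algorithm, some $f_*\in\mathcal F$ and $\pi\in\Pi$ give, under squared loss,*
$$\mathbb E\,R_T(\pi)\ge\frac1{80}\min\{T,\sqrt{NT}\}.$$

*Proof.* By padding with zeros, we may take $m=d_a+1$. Let the seed be $0$ and put $\alpha=\frac1{20}\min\{1,\sqrt{N/T}\}$. By comparing volumes, $\mathbb B(0,1/5)$ contains $N$ points $v$ at mutual distance at least $1/10$. Let $\Pi$ consist of these constant doses, and define
$$\phi_v(a)=\max\{0,1-20\|a-v\|\},\qquad f_v(a)=\Big(a,\sqrt{1-\|a\|^2-\alpha\phi_v(a)}\Big).$$
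The sets $U_v=\{\phi_v>0\}$ are disjoint. The disturbance acts only on the last coordinate and has density $\psi^2$, where $\psi(x)=\cos(\pi x/2)\,\mathbb I\{|x|\le1\}$.

We have $\|f_v\|\le1$ and $\|f_v(a)-f_v(b)\|\ge\|a-b\|$. The last coordinate of $f_v$ is $3$-Lipschitz on $\mathbb B(0,4/5)$, and lies in $[0.95,1]$ on $\mathbb B(0,1/5)$. These facts give the stated assumptions. Since $\|f_v(a)\|^2=1-\alpha\phi_v(a)$, the expected regret of dose $a$ against dose $v$ is $\alpha(1-\phi_v(a))$.

Let $\mathbb P_v$ be the law of the interaction under $f_v$, and let $\mathbb P_0$ be its law with no bump. Let $T_v$ count the visits to $U_v$. Some $v$ has $\mathbb E_0T_v\le T/N$. With $n=\lfloor4T/N\rfloor\le T/2$, Markov's inequality gives $\mathbb P_0\{T_v\le n\}\ge3/4$.

Let $\mathbb P_v'$ be the law when the bump is present only during the first $n$ visits to $U_v$. Then $\mathbb P_v'\{T_v\le n\}=\mathbb P_v\{T_v\le n\}$. Each of these visits shifts the observation by at most $\alpha$. Since $\int(\psi')^2=\pi^2/4$, the shifted and unshifted densities have Hellinger affinity at least $1-\pi^2\alpha^2/8$. By backward induction over the rounds, $\mathbb P_0$ and $\mathbb P_v'$ have affinity
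$$A\ge(1-\pi^2\alpha^2/8)^n\ge1-n\pi^2\alpha^2/8 .$$
Their total variation distance is at most $\sqrt{2(1-A)}\le\pi\alpha\sqrt{T/N}<1/4$. Hence $\mathbb P_v\{T_v\le T/2\}\ge1/2$, and the expected regret is at least $\alpha T/4$. ∎

### 5.2 Both Terms of Theorem 2 Are Needed

**Proposition 3.** *Let $m=d_a=1$, $\mathcal Z=[n]$, $\mathcal A=[-2,2]$, $\mathcal C=[-3/2,3/2]$ and $c=0$, with standard Gaussian noise. Let $n$ divide $T$. There are classes satisfying Assumptions 3 and 4 with $\mu=L=1$, $D=3$ and $\Delta=1/2$ such that:*

*(a) $|\mathcal F|=2^n$, and every algorithm has $\mathbb ER_T\ge\sqrt{nT}/4$ for some $f_*$.*

*(b) $|\mathcal F|=n+1$, and every algorithm that is safe with probability $1-\delta$ on all of $\mathcal F$ has $\mathbb ER_T\ge(1-\delta)n/2\ge(1-\delta)d_w/2$ for some $f_*$.*

*Proof.* Let the contexts cycle through $1,\dots,n$.

(a) Take $f_\theta(z,a)=a-\theta_z$, with $\theta$ uniform on $\{\pm\alpha\}^n$ and $\alpha=\frac12\sqrt{n/T}$. Flipping one sign changes the law of the interaction by at most $1/2$ in relative entropy, and so by at most $1/2$ in total variation. Each round therefore costs at least $\alpha/2$ on average.

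(b) Take $f_0(z,a)=1+a$. Let $f_i$ agree with $f_0$, except that $f_i(i,a)=1-a$. The dose $a_i$ in round $i\le n$ has the same law under $f_0$ and $f_i$, and $a_i<-1/2$ is unsafe under $f_i$. So under $f_0$, round $i$ costs at least $1/2$ with probability at least $1-\delta$. ∎

## 6 Concluding Remarks

When drugs and outcomes are equal in number, every continuous prediction either offers a dose on target or can be refuted with two doses. This gives leveling the rates of full-information learning for nonlinear responses and adversarial disturbances. It also gives safe exploration without an eluder dimension over doses. One more outcome restores the full difficulty of bandit learning.

Three questions remain open. We have made the acquisition step efficient only for linear drug effects. We have not determined the optimal dependence on $D/\rho$, $\kappa$ and $\Delta$. For nonlinear responses with more drugs than outcomes, our results apply only after the doses are restricted to a known $m$-dimensional family.

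## A Proof of Proposition 2

Write $\Lambda=\log(3N/\delta)\ge1$.

**The Event $\hat E$.** For $f\in\mathcal F'$, let $h_t^f=f(z_t,a_t)-f_*(z_t,a_t)$ and
$$Y_t^f=\frac{\|h_t^f\|^2-2\langle h_t^f,w_t\rangle}{4\nu^2},\qquad M_t=\sum_{f\in\mathcal F'}\exp\Big(-\sum_{s\le t}Y_s^f\Big).$$
The weights that define $\hat f_t$ are proportional to the terms of $M_{t-1}$. Conditionally on the past, $z_t$ and $a_t$, the noise assumption gives
$$\mathbb E\,e^{-Y_t^f}\le e^{-\|h_t^f\|^2/(8\nu^2)}\le1-\frac{3\|h_t^f\|^2}{32\nu^2},\qquad\mathbb E\,e^{Y_t^f}\le e^{3\|h_t^f\|^2/(8\nu^2)}.$$
Here we used $\|h_t^f\|\le2\nu$ and $e^{-x}\le1-3x/4$ on $[0,1/2]$.

Let $S_t=\sum_{s\le t}e_s(f_*,a_s)^2$. By Jensen's inequality, $M_t\exp(3S_t/(32\nu^2))$ is a supermartingale starting at $N$. So with probability at least $1-\delta/3$,
$$\frac{3S_T}{32\nu^2}+\log M_T\le\Lambda.$$
Take $f\in\mathcal F'$ within $D/\sqrt T$ of $f_*$. Then $\mathbb E\exp(\sum_tY_t^f)\le e^{3/8}$. With probability at least $1-\delta/3$, we thus have $-\log M_T\le\sum_tY_t^f\le\Lambda+3/8$. On both events, $S_T\le\frac{64}3\nu^2\Lambda+4\nu^2\le\beta$.

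**The Event $\tilde E$.** Every random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Apply this conditionally to $e_s(f',a_s)^2/(4D^2)$. By Ville's inequality and a union bound, with probability at least $1-\delta/3$,
$$\sum_{s<t}\bar e_s(f')^2\le2\sum_{s<t}e_s(f',a_s)^2+8D^2\Lambda\qquad\text{for all }t\le T+1\text{ and }f'\in\mathcal F'.$$
For $f\in\mathcal F_t$, choose $f'\in\mathcal F'$ within $D/\sqrt T$ of $f$. Then $\sum_{s<t}e_s(f',a_s)^2\le2\beta+2D^2$, and
$$\sum_{s<t}\bar e_s(f)^2\le2\sum_{s<t}\bar e_s(f')^2+2D^2\le8\beta+10D^2+16D^2\Lambda\le9\beta.\qquad∎$$

## B Proof of Corollary 1

Let $\mathcal K\subset\mathbb R^n$ be the convex set of pairs $\theta=(P,Q)$, where $P\in\mathbb R^{m\times d_a}$ and $Q\in\mathbb R^{m\times d_z}$ have operator norm at most $1$. Define
$$u_t^\theta(a)=LP(a-c_t)-\rho Qz_t.$$
Then $\|u_t^\theta\|\le D$ on $\mathcal A_t$, and $\|u_t^\theta(c_t)\|\le\rho$. The true response and the calculator $W$ correspond to $\theta=(A_*/L,A_*W/\rho)$. We run Algorithm 1 with $\hat u_t=u_t^{\theta_t}$, where $\theta_t=(P_t,Q_t)$, and make two changes.

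**Acquisition.** If the $m$th singular value of $LP_t$ is at least $\rho/r$, then the root nearest to $c_t$ lies in $\mathcal A_t$, and we play it.

Otherwise, let $v_1,\dots,v_q$ be the last $q$ right singular vectors of $LP_t$. Then $\sum_l\|LP_tv_l\|^2\le\rho^2/r^2$. Since $q+m>d_a$, their span contains a unit vector in the row space of $A_*$. Hence $\sum_l\|A_*v_l\|^2\ge4\rho^2/r^2$.

We use the pair $(c_t+rv_l,c_t)$, with $l$ uniform on $[q]$. Lemma 2 applies with $\gamma=\rho/\sqrt q$, so Proposition 1 holds with the stated $H$.

**Update.** The payoff is affine in $\theta$ and vanishes at $\theta_t$, so $X_t(\theta)=\langle y_t,\theta-\theta_t\rangle$ for some $y_t$. Since $|X_t|\le1/2$ on $\mathcal K$, and $\mathcal K$ contains the Euclidean unit ball, $\|y_t\|\le1/2$.

We use the online Newton step of Hazan et al. (2007). Let $\theta_1=0$ and $V_t=I+\sum_{s\le t}y_sy_s^\top$, and write $\|x\|_V^2=x^\top Vx$. Let $\theta_{t+1}$ be the $\|\cdot\|_{V_t}$-projection of $\theta_t+\frac12V_t^{-1}y_t$ onto $\mathcal K$. For every $\theta\in\mathcal K$,
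$$\|\theta_{t+1}-\theta\|_{V_t}^2\le\|\theta_t-\theta\|_{V_{t-1}}^2+X_t(\theta)^2-X_t(\theta)+\tfrac14\|y_t\|_{V_t^{-1}}^2 .$$
We have $\|\theta\|_{V_0}^2\le2m$ and $\sum_t\|y_t\|_{V_t^{-1}}^2\le\log\det V_T\le n\log(1+T/(4n))$. Summing over $t$ gives (3) with right-hand side $2m+\frac n4\log(1+T/(4n))$. The rest of §4.4 is unchanged. ∎

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Cassel, A., Cohen, A., and Koren, T. (2022). Rate-optimal online convex optimization in adaptive linear control. arXiv:2206.01426.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
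- Demirel, I., Celik, A. A., and Tekin, C. (2022). ESCADA: Efficient safety and context aware dose allocation for precision medicine. *NeurIPS*.
- Demirel, I., Ozdemir, M. U., and Tekin, C. (2021). Safe linear leveling bandits. arXiv:2112.06728.
- Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.
- Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Foster, D. J. and Simchowitz, M. (2020). Logarithmic regret for adversarial online control. *ICML*.
- Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. (2017). Action centered contextual bandits. *NeurIPS*.
- Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
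- Hu, H., Simchi-Levi, D., and Azizan, N. (2025). Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression. arXiv:2505.07101.
- Lai, T. L. (1986). Asymptotically efficient adaptive control in stochastic regression models. *Advances in Applied Mathematics*.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, H. (2026). Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182.
- Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Simchowitz, M. (2020). Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*.
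- Sui, Y., Gotovos, A., Burdick, J., and Krause, A. (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- Turchetta, M., Berkenkamp, F., and Krause, A. (2019). Safe exploration for interactive machine learning. *NeurIPS*.
- Vignola, L., Zeilinger, M., and Lee, B. D. (2026). Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.
- Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
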